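\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\bs}{\mathbf s}
\newcommand{\Pdet}{P_{\mathrm{det}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\Large The Value of Randomization for Obedient Routing Mediators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the routing model of Wang and Anastasopoulos, mediators independently draw random flows, and users obey unless a deviation saves more than $\epsilon$ in conditional expectation. The network itself is certain, so it is not clear that the draws serve any purpose. We determine asymptotically the largest factor by which they can lower the cost of the best obedient profile, over all networks, route lists, and tolerances. For latencies $a_ew^p+b_e$ and $p\to\infty$, this factor is $(1+\theta)/4$ times the price of anarchy $p/\ln p$, when $o(p)$ mediators serve a total share $\theta$ and every other share is $o(1/p)$. A fixed number of mediators thus gains one half of the price of anarchy, and a fully fragmented market one quarter. The gain also appears at equilibrium. For each fixed partition and large $p$, there is an instance on which every fragmented obedient equilibrium (FOE) beats all deterministic obedient profiles by a factor of order $p/\ln p$. On an affine four-route network with any fixed number of equal populations, symmetric FOE save $\bigl((\sqrt7-2)/3+o(1)\bigr)\sqrt\epsilon$ over the Wardrop cost as $\epsilon\to0$, whereas deterministic obedient profiles save $O(\epsilon)$.
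\end{abstract}

\section{Introduction}

\subsection{Motivation}

Suppose a navigation platform sends a driver around a town whose streets are almost always clear. If the platform routes traffic in the same way every day, she knows that the detour wastes her time. Now suppose that it occasionally overloads one street, and sends most of its other users around the town on those days. The advice to take the detour becomes evidence of a jam, and she may follow it. The platform has created the uncertainty that makes its own advice credible. How much can this lower travel costs, and how much of the benefit survives when drivers are divided among platforms that draw independently?

The question arises from the model of \citet{wang2026}, in which competing mediators choose distributions over flows and users tolerate a conditional expected loss of $\epsilon$. Their moment and semidefinite formulations are needed because policies are random. Yet randomization cannot improve on the best deterministic outcome at either end of the range of tolerances. At $\epsilon=0$, obedience forces the Wardrop cost. For large $\epsilon$, a deterministic social optimum is obedient. Even at the intermediate tolerance $0.05$ in their Braess example, the reported cost $1.43$ is attained by the deterministic obedient flow $(0.3,0.4,0.3)$.

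We call the ratio between the best deterministic and the best randomized obedient cost the \emph{value of randomization}. We show that it can be a constant fraction of the price of anarchy, and we identify the fraction.

\subsection{Related work}

The price of anarchy limits what any form of coordination can achieve. For polynomial latencies of degree $p$ with nonnegative coefficients, it equals $\bigl(1-p(p+1)^{-(p+1)/p}\bigr)^{-1}\sim p/\ln p$, and it is attained with the latencies $w^p$ and $1$ \citep{roughgarden2003}.

Our ratio is an analogue of the mediation value of \citet{ashlagi2008}, which compares correlated and Nash equilibria in finite games. In nonatomic routing with exact obedience, the known answer is negative. \citet{diaz2009} show that a mediator cannot lower the cost on parallel links. \citet{koessler2023} show that, under a convex potential, every correlated Wardrop equilibrium is a mixture of Wardrop equilibria. \citet{orzech2023} compare shared and independent randomness in a different setting, where a team routes against an adversary.

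Deterministic obedient flows are the boundedly rational user equilibria (BRUE) studied by \citet{lou2010} and \citet{di2013}. With multiplicative tolerances, \citet{christodoulou2011} compare approximate equilibria with the social optimum and construct good ones by modifying the potential. \citet{cheng2026} give tight comparisons with the Wardrop cost. Their examples attain savings of order $\sqrt\epsilon$ on instances that vary with $\epsilon$. Our general lower bounds use a device that appears in their Example~1.2: a chain of edges is relieved when different users skip different edges.

Other forms of randomness have been combined with tolerant users. \citet{basu2017} randomize the assignment of users to the routes of a fixed flow. \citet{massicot2024} study public signals about an exogenous state under BRUE. In the model considered here, the flow itself is random and there is no exogenous state.

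\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, bounds the largest value of randomization for latencies $a_ew^p+b_e$ as $p\to\infty$. For every partition of the population, it lies asymptotically between one quarter and one half of the price of anarchy. The bounds meet at $(1+\theta)/4$ when $o(p)$ mediators hold a total share $\theta$ and all other shares are $o(1/p)$. For one mediator, parallel links already approach the constant $1/2$. Consequently, the gap between fragmented routing and optimal obedient pooling can reach half the price of anarchy even when the mediators cooperate.

The main theorem concerns the best obedient profile, which need not be an equilibrium when there are several mediators. Two further results concern equilibria. For every fixed partition, Theorem~\ref{thm:foe} gives instances on which all FOE realize a gain of order $p/\ln p$. Theorem~\ref{thm:affine} treats affine latencies and four routes, the setting of the semidefinite program of \citet{wang2026}. On one fixed network, symmetric FOE save an amount of order $\sqrt\epsilon$, with a leading constant that does not depend on the number of equal populations.

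\section{Model}

\subsection{Network and Mediators}

We use the model of \citet{wang2026} with unit demand. A directed network has an origin, a destination, and a finite nonempty list $\mathcal R$ of routes between them. The list need not contain every path, and it governs both recommendations and deviations. For an integer $p\ge1$, a \emph{power-$p$ instance} consists of such a network, a tolerance $\epsilon\ge0$, and latencies
\[
c_e(w)=a_ew^p+b_e,\qquad a_e,b_e\ge0 .
\]
The case $p=1$ is the affine model.

Let $\mathcal F(s)$ be the set of nonnegative route flows of mass $s$. A flow $f\in\mathcal F(1)$ has edge loads $F_e=\sum_{r\ni e}f_r$, route costs $C_r(f)=\sum_{e\in r}c_e(F_e)$, and social cost $SC(f)=f^\top C(f)$. Write $d_r=\sum_{e\in r}b_e$. The potential $\Phi(f)=\sum_e\int_0^{F_e}c_e(w)\,dw$ of \citet{beckmann1956} is convex, and its gradient is $C(f)$.

There are $K$ mediators with positive shares $\bs=(s_1,\dots,s_K)$ summing to one. A policy $\tau_k$ is a probability measure on $\mathcal F(s_k)$. The mediators draw $f^{(k)}\sim\tau_k$ independently, and $f=\sum_kf^{(k)}$. The cost of mediator $k$ is $J_k=\E[(f^{(k)})^\top C(f)]$.

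\subsection{Obedience and Equilibrium}

Each user knows the policies and sees only her own recommendation. A user of mediator $k$ who is told to take $r$ evaluates a function $h$ of the draws by
\begin{equation}\label{eq:posterior}
\E[h\mid \operatorname{rec}_k=r]=\E[f_r^{(k)}h]\big/\E[f_r^{(k)}].
\end{equation}
Her \emph{regret} is the largest conditional expected saving offered by another route. The policy $\tau_k$ is \emph{obedient} if no regret exceeds $\epsilon$, that is, if
\begin{equation}\label{eq:obedience}
\E\bigl[f_r^{(k)}(C_r(f)-C_q(f)-\epsilon)\bigr]\le0,\qquad r,q\in\mathcal R .
\end{equation}
A profile is obedient if all its policies are. It is an \emph{FOE} if each $\tau_k$ minimizes $J_k$ among the policies that are obedient against the rival policies.

Summing \eqref{eq:obedience} over $k$, and then over $r$, shows that obedient profiles satisfy
\begin{align}
\E[f_r(C_r(f)-C_q(f))]&\le\epsilon\,\E[f_r],\label{eq:aggregate}\\
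\E[SC(f)]&\le\min_q\E[C_q(f)]+\epsilon.\label{eq:average}
\end{align}

\subsection{Benchmarks}

A flow $g\in\mathcal F(1)$ is a BRUE if $C_r(g)\le C_q(g)+\epsilon$ for every $q$ whenever $g_r>0$. The aggregate of a deterministic obedient profile is a BRUE. Conversely, a BRUE split in proportion to the shares is an obedient profile. The least cost of a deterministic obedient profile therefore does not depend on $\bs$, and we denote it by $\Pdet$.

Let $P_\bs$ be the least expected social cost of an obedient profile. Let $P=P_{(1)}$ be the cost of optimal obedient pooling, which is the FOE cost for one mediator. These minima exist by compactness, and \eqref{eq:aggregate} gives $P\le P_\bs\le\Pdet$.

\begin{definition}[Largest value of randomization]
For shares $\bs$, let $V_p(\bs)$ be the supremum of $\Pdet/P_\bs$ over power-$p$ instances with $P_\bs>0$.
\end{definition}

A Wardrop flow is a BRUE, so $V_p(\bs)$ is at most the price of anarchy.

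\section{The Value of Randomization}

\subsection{Parallel Links}

We begin by making the opening example precise.

\begin{proposition}[Rare jams on parallel links]\label{prop:parallel}
Fix $N\ge5$. Take $N$ parallel links with latency $(Nw)^p$, one further link with latency $1$, and $\epsilon=2\ln p/p$. As $p\to\infty$,
\[
\Pdet\ge1-\epsilon,\qquad P\le\Bigl(\frac{2N-2}{N-2}+o(1)\Bigr)\frac{\ln p}{p}.
\]
\end{proposition}

The Wardrop cost here is $1$, so the tolerance is a vanishing fraction of the equilibrium travel time. For large $N$, about half of the mediator's cost is the time spent on the slow link. The other half is the cost of the jams that make the slow link acceptable. The proof appears in Appendix~\ref{app:parallel}.

\subsection{Arbitrary Population Partitions}

Let $\theta_j(\bs)$ be the sum of the $j$ largest shares, with $\theta_j(\bs)=1$ when $j\ge K$. This is the $j$-firm concentration ratio of the market for recommendations.

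\begin{theorem}[Value of randomization]\label{thm:main}
Let $j=j(p)$ be positive integers with $j/p\to0$. As $p\to\infty$, uniformly over $K$ and $\bs$,
\[
\frac{1+\theta_j(\bs)}4-o(1)\;\le\;\frac{V_p(\bs)}{p/\ln p}\;\le\;\frac{1+\theta_p(\bs)}4+o(1).
\]
\end{theorem}

\begin{corollary}[Sharp constants]
Let the shares depend on $p$. If $o(p)$ mediators have total share $\theta$ and the largest remaining share is $o(1/p)$, then
\[
V_p(\bs)\sim\frac{1+\theta}4\cdot\frac p{\ln p}.
\]
In particular, the constant is $1/2$ whenever $K=o(p)$, and it is $1/4$ for equal shares with $K/p\to\infty$.
\end{corollary}

The corollary follows by taking $j$ to be the number of these mediators, or $j=1$ if there are none.

The upper bound has three steps. First, we start from the mean of a random flow and let users change routes at a switching cost $\epsilon$. This produces a BRUE; let $\delta$ be the mass that switches. Second, we bound the congestion caused by the switching in two ways. Write $S$ for the cost of the random profile and $\lambda$ for its least expected route cost. A latency of degree $p$ couples at most $p$ independent draws at a time, which gives the bound $(\delta+\theta_p)\lambda$. The average regret is at most $\epsilon$, which gives the bound $(1-\delta)(S-\lambda)$. The smaller of the two is at most $(1+\theta_p)S/4$. Third, the steepness of $w^p$ converts this estimate into a bound on social cost, at a loss of a factor $p/\ln p$.

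The lower bound combines two mechanisms. Large mediators cause a jam only when their independent draws happen to coincide. Such coincidences are very rare, but they account for nearly all expected congestion, so they act as a shared signal. Each small mediator instead overloads a random edge in its own part of the network and keeps its diverted users away from that edge.

Appendices~\ref{app:upper} and~\ref{app:lower} contain the proofs.

\subsection{The Pooling Gap}

\citet{wang2026} measure the effect of fragmentation by comparing FOE costs with $P$. Part of this gap is present before any mediator acts strategically, because independent draws cannot always reproduce a pooled policy.

\begin{corollary}[Cost of independent sampling]\label{cor:pool}
On every fixed instance, $P_\bs\to\Pdet$ as $\max_ks_k\to0$. The supremum of $P_\bs/P$ over all shares and all power-$p$ instances with $P>0$ is therefore $V_p((1))\sim p/(2\ln p)$. The same asymptotic value holds on parallel links.
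\end{corollary}

Fragmentation thus eventually removes the value of randomization from any given network. The constant $1/4$ is approached on networks that depend on the partition. The proof appears in Appendix~\ref{app:parallel}.

\section{Randomization at Equilibrium}

\subsection{Steep Latencies}

Every FOE is obedient, so the upper bound of Theorem~\ref{thm:main} applies to it. For a fixed partition, competing mediators can attain the same order, whichever equilibrium is selected.

\begin{theorem}[Gain at every equilibrium]\label{thm:foe}
Fix $\bs$ and let $\sigma=\max_ks_k$. For all sufficiently large $p$, there is a power-$p$ instance with $\Pdet>0$ on which an FOE exists and every FOE satisfies
\[
\E[SC(f)]\le\frac{200\ln p}{\sigma^2p}\,\Pdet .
\]
In particular, this instance has no deterministic FOE.
\end{theorem}

The proof gives the largest mediator a cheap obedient lottery against arbitrary rival policies. Obedience then forces the other mediators to offer their users comparable costs. The details appear in Appendix~\ref{app:foe}.

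\subsection{Affine Latencies}

Randomization also matters without steep latencies. Take the Braess network of \citet{wang2026}, with origin $o$. The edges $o\to u$ and $v\to D$ have latency $w$, the edges $u\to D$ and $o\to v$ have latency $3/4$, and $u\to v$ is free. Add a new origin $O$, an access edge $O\to o$ with latency $w$, and a direct edge $O\to D$ with latency $5/2$.

All four paths are routes: the top, middle, and bottom routes $T,M,B$, and the direct route $X$. The Wardrop flow is $(\frac14,\frac12,\frac14,0)$, and at this flow all four routes cost $5/2$. For equal shares, call a profile \emph{symmetric} if all mediators use the same policy.

\begin{theorem}[Square-root gain]\label{thm:affine}
On this network, fix $K\ge1$ equal shares. A symmetric FOE exists at every tolerance. As $\epsilon\to0$, we have $\Pdet=5/2-O(\epsilon)$, while uniformly over symmetric FOE,
\[
\E[SC(f)]=\frac52-\Bigl(\frac{\sqrt7-2}{3}+o(1)\Bigr)\sqrt\epsilon .
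\]
\end{theorem}

Each mediator recommends the direct route more often when it has also put extra load on the Braess network. The diverted users then expect congestion that offsets the relief on the access edge. A fluctuation of size $\sqrt\epsilon$ supports a diversion of that size and costs the other users only $O(\epsilon)$ in regret. Since $K=1$ is included, symmetric competition matches optimal pooling to leading order. The proof appears in Appendix~\ref{app:foe}.

\section{Discussion}

The results divide the ratio of an FOE cost to $P$ into two factors. The factor $P_\bs/P$ comes from independent sampling, and the rest comes from competition. The first factor can be of the order of the price of anarchy. It persists if the mediators' objectives are aligned, and it disappears if they have a common source of randomness.

Theorem~\ref{thm:main} is asymptotic in $p$, and it does not give the value at moderate exponents such as $p=4$. For equal shares with $K$ proportional to $p$, it leaves the constant between $1/4$ and $1/2$. Its general lower bound and Theorem~\ref{thm:foe} use the freedom to list the routes, whereas Proposition~\ref{prop:parallel} and Theorem~\ref{thm:affine} allow every path. The network of Theorem~\ref{thm:affine} is chosen so that the unused route is tied with the others at the Wardrop flow.

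We do not know whether the constant $1/4$ can be approached when every path is a route, or whether the constant $1/2$ can be approached by an FOE of two or more mediators.

\section{Conclusion}

Randomization has no value under exact obedience, but a positive tolerance can make it very valuable. For power latencies of large degree, its largest value is asymptotically between one quarter and one half of the price of anarchy, and the bounds are governed by market concentration. On suitable instances every FOE is randomized, so deterministic policies do not suffice for the equilibrium theory.

\appendix

\section{Proof of the Upper Bound}\label{app:upper}

\subsection{Two Lemmas}

\begin{lemma}[Switching flow]\label{lem:switch}
For $m\in\mathcal F(1)$, let $g$ minimize $\Phi(g)+\epsilon\sum_r(m_r-g_r)_+$ over $\mathcal F(1)$, and put $\delta=\sum_r(m_r-g_r)_+\in[0,1]$. Then $g$ is a BRUE and $C(g)^\top(m-g)\ge\epsilon\delta$.
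\end{lemma}

\begin{proof}
Moving mass $t$ from a used route $r$ to a route $q$ changes $\Phi$ by $t(C_q(g)-C_r(g))+o(t)$. It raises the penalty by at most $\epsilon t$. Minimality gives $C_r(g)\le C_q(g)+\epsilon$.

Replacing $g$ by $g+t(m-g)$ changes $\Phi$ by $tC(g)^\top(m-g)+o(t)$. It lowers the penalty by exactly $t\epsilon\delta$. Minimality gives the second claim.
\end{proof}

\begin{lemma}[Limited correlation]\label{lem:corr}
In a power-$p$ instance, let $Y=\sum_kY_k$, where $Y_k\in[0,s_k]$ is a function of $f^{(k)}$. Then, for every route $q$,
\[
\E[YC_q(f)]\le\bigl(\E[Y]+\theta_p(\bs)\bigr)\E[C_q(f)].
\]
\end{lemma}

\begin{proof}
Expand each $F_e^p$ in the loads of the individual mediators. This writes $C_q(f)$ as a sum of nonnegative terms, each depending on at most $p$ draws. If a term $U$ depends only on the mediators in a set $I$ with $|I|\le p$, independence gives
\[
\E[YU]\le\sum_{k\notin I}\E[Y_k]\E[U]+\sum_{k\in I}s_k\E[U]\le(\E[Y]+\theta_p(\bs))\E[U].
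\]
Summing over the terms proves the lemma.
\end{proof}

\subsection{From an Obedient Profile to a BRUE}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix an obedient profile and write
\[
S=\E[SC(f)],\quad m=\E[f],\quad \lambda=\min_q\E[C_q(f)],\quad z_e=\E[F_e^p]^{1/p},\quad\theta=\theta_p(\bs).
\]
Then $\E[C_r(f)]=d_r+\sum_{e\in r}a_ez_e^p$. Jensen's inequality gives $\E[F_e]\le z_e$ and $z_e^{p+1}\le\E[F_e^{p+1}]$. Hence
\begin{equation}\label{eq:S}
S\ge d^\top m+\sum_ea_ez_e^{p+1}\ge m^\top\E[C(f)]\ge\lambda .
\end{equation}
Take $g$ and $\delta$ from Lemma~\ref{lem:switch}, and let $x_e$ be the loads of $g$. Define
\[
\Gamma=\sum_ea_ex_e^p(x_e-z_e),\qquad \Lambda=\sum_ea_e(x_e^p-z_e^p)(x_e-z_e).
\]
Lemma~\ref{lem:switch} and $\E[F_e]\le z_e$ give
\begin{equation}\label{eq:switch}
d^\top(m-g)\ge\epsilon\delta+\sum_ea_ex_e^p(x_e-\E[F_e])\ge\epsilon\delta+\Gamma .
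\end{equation}

\textit{Obedience of the switching users.} Let $\alpha_r=(m_r-g_r)_+/m_r\in[0,1]$, with $\alpha_r=0$ if $m_r=0$. The variable $Y=\sum_r\alpha_rf_r$ has mean $\delta$ and has the form required by Lemma~\ref{lem:corr}. Choose $q$ with $\E[C_q(f)]=\lambda$. Multiply \eqref{eq:aggregate} by $\alpha_r$, sum over $r$, and use $C_r(f)\ge d_r$. We obtain
\[
d^\top(m-g)\le\sum_r\alpha_rm_rd_r\le\E[YC_q(f)]+\epsilon\delta\le(\delta+\theta)\lambda+\epsilon\delta .
\]
With \eqref{eq:switch}, this yields
\begin{equation}\label{eq:first}
\Gamma\le(\delta+\theta)\lambda .
\end{equation}

\textit{Average regret.} We have $\lambda\le g^\top\E[C(f)]=d^\top g+\sum_ea_ex_ez_e^p$. Subtracting this from the first inequality in \eqref{eq:S}, and then applying \eqref{eq:switch}, gives
\[
S-\lambda\ge d^\top(m-g)-\sum_ea_ez_e^p(x_e-z_e)\ge\epsilon\delta+\Lambda .
\]
Since $\epsilon\ge S-\lambda$ by \eqref{eq:average}, it follows that
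\begin{equation}\label{eq:second}
\Lambda\le(1-\delta)(S-\lambda).
\end{equation}

\textit{Combining the bounds.} Let $\Lambda_+$ be the part of $\Lambda$ contributed by edges with $x_e>z_e$. All terms of $\Lambda$ are nonnegative, so $\Lambda_+\le\Lambda$. For $0\le x\le z$, we have $x^p(z-x)\le z^{p+1}/p$. By \eqref{eq:S}, the negative terms of $\Gamma$ therefore sum to at least $-S/p$. Thus $0\le\Lambda_+\le\Gamma+S/p$. The smaller of two nonnegative numbers is at most their geometric mean, so \eqref{eq:first} and \eqref{eq:second} give
\[
\Lambda_+\le\frac Sp+\sqrt{(\delta+\theta)(1-\delta)}\,\sqrt{\lambda(S-\lambda)}\le\Bigl(\frac1p+\frac{1+\theta}4\Bigr)S .
\]

\textit{Cost of $g$.} By \eqref{eq:switch} and $\Gamma\ge-S/p$, we have $d^\top g\le2S$. Let $h=p/(\ln p)^2$, which exceeds one for large $p$. If $x_e^p>hz_e^p$, then
\[
(x_e^p-z_e^p)(x_e-z_e)\ge(1-h^{-1})(1-h^{-1/p})x_e^{p+1}.
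\]
Otherwise $x_e^{p+1}\le h^{1+1/p}z_e^{p+1}$. Since $SC(g)=d^\top g+\sum_ea_ex_e^{p+1}$,
\[
\Pdet\le SC(g)\le\left[2+h^{1+1/p}+\frac{1/p+(1+\theta)/4}{(1-h^{-1})(1-h^{-1/p})}\right]S .
\]
Finally, $h^{1+1/p}=o(p/\ln p)$ and $1-h^{-1/p}\sim\ln p/p$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

Fix an integer $N\ge20$ and put $\eta=1/N$. Throughout this appendix, $o(1)$ refers to $p\to\infty$ with $N$ fixed, and it is uniform in $\bs$.

\subsection{The Instance}

Call mediator $k$ \emph{large} if $s_k\ge(jp)^{-1/2}$, and \emph{small} otherwise. There are at most $\sqrt{jp}=o(p)$ large mediators. Their total share $\theta$ satisfies
\begin{equation}\label{eq:theta}
\theta\ge\theta_j(\bs)-\sqrt{j/p}.
\end{equation}

\textit{Blocks.} Create one block for each small mediator. If there are large mediators, create one common block as well. We allot a mass $s_{kB}$ of population $k$ to block $B$. A small mediator allots its entire population to its own block. A large mediator $k$ allots $\eta s_ks_\ell$ to the block of each small mediator $\ell$, and the remainder to the common block. Put $w_B=\sum_ks_{kB}$, so that $\sum_Bw_B=1$.

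We say that $k$ \emph{participates} in $B$ if $s_{kB}>0$. The block of a small mediator $\ell$ has $w_B=s_\ell(1+\eta\theta)\le2s_\ell$, and in the common block $s_{kB}/w_B=s_k/\theta$. Hence every participant satisfies
\begin{equation}\label{eq:weight}
s_{kB}/w_B\ge\eta\big/\bigl(2\sqrt{jp}\bigr).
\end{equation}

\textit{Edges.} Each block is an $N\times N$ array of edges. An edge $e$ of block $B$ has \emph{relative load} $\xi_e=NF_e/w_B$ and latency $A_B\xi_e^p$, where $A_B>0$ is chosen below. There is also a \emph{corridor} of
\[
n=\left\lfloor\frac{(1+\theta)p}{2\ln p}\right\rfloor
\]
edges, each with latency $(1-8\eta)w^p$. Two further edges have constant latencies $2$ and $N-2$.

\textit{Routes.} There are three kinds of routes.
\begin{itemize}
\item A \emph{crossing route} uses one edge from each row of one block, and the whole corridor. It is a \emph{column route} if its block edges form a column.
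\item A \emph{row route} uses the edge of latency $2$, all edges in one row of one block, and all corridor edges except one.
\item An \emph{outer route} uses the edge of latency $N-2$, and all corridor edges except $N$ cyclically consecutive ones.
\end{itemize}
To realize these edge sets as paths, place all the edges in series and add a zero-latency edge in parallel with each. The tolerance is $\epsilon=1+7\eta$.

\subsection{Deterministic Flows}

\begin{lemma}\label{lem:det}
If $NA_B\le1$ for every block, then $\Pdet\ge(1-8\eta)n$.
\end{lemma}

\begin{proof}
Consider a BRUE, and suppose that it uses a row route of block $B$. Let $x$ be the mass on the crossing routes of $B$. Choose a row whose row routes carry the largest mass, say $y>0$. Its average edge load is $x/N+y$, and every row contains an edge with load at most $x/N+y$. Form a crossing route from these edges. By convexity, their total latency is at most that of the chosen row. A used row route through that row therefore costs at least $2-(1-8\eta)>\epsilon$ more than this crossing route. This is a contradiction, so no row route is used.

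Some block $B$ carries mass at most $w_B$. It then has a crossing route on which all relative loads are at most one, so the block edges of that route cost at most $NA_B\le1$. Every outer route costs at least
\[
(N-2)-N(1-8\eta)-1=5>\epsilon
\]
more than that route. Thus only crossing routes are used, and every corridor edge has load one.
\end{proof}

\subsection{The Randomized Profile}

Mass assigned to outer routes, or to the row routes of a given row, is always spread evenly over the $n$ choices of skipped corridor edges.

\textit{Large mediators.} With probability $1-\eta^2$, mediator $k$ is in a quiet state. It then sends $(1-\eta)\eta s_{kB}$ along each column route of each block $B$, and the remaining $\eta s_k$ along outer routes. Each state $i\in\{1,\dots,N\}$ has probability $\eta^3$. In state $i$, it sends $(1+2\eta)\eta s_{kB}$ along column $i$ of each block $B$, and the remaining $(1-\eta-2\eta^2)s_k$ along outer routes. We say that it then \emph{targets} every edge in column $i$ of every block.

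\textit{Small mediators.} Mediator $k$ \emph{targets} one uniformly random edge of its own block. It spreads half of its population evenly over the row routes of the $N-1$ rows that do not contain the target. It spreads the other half over the crossing routes of its block according to a product measure across rows. In the row of the target, this measure gives weight $2(1+2\eta)\eta$ to the target and equal weights to the other edges. In every other row it is uniform.

Every state of every mediator has probability at least $\eta^3$. Exactly one state of each participant targets a given edge of a block.

\textit{Loads.} For $e$ in block $B$, write $\xi_e=\sum_k(s_{kB}/w_B)\xi_{ke}$. Here the sum is over participants, and $\xi_{ke}$ is $N/s_{kB}$ times the load that $k$ puts on $e$. The policies give
\begin{equation}\label{eq:xi}
\xi_{ke}=1+2\eta\ \text{ if $k$ targets $e$},\qquad \xi_{ke}\le1+\eta\ \text{ otherwise}.
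\end{equation}
Indeed, the other values for a large mediator are $0$ and $1-\eta$. For a small mediator they are at most $\frac12+\frac N{2(N-1)}$.

All edges of a block have the same load distribution. Choose $A_B$ so that each has expected latency $\eta$. All participants target $e$ simultaneously with probability at least $\eta^{3(\sqrt{jp}+1)}$. Hence
\begin{equation}\label{eq:AB}
A_B\le\eta^{-3\sqrt{jp}-2}(1+2\eta)^{-p}=o(1).
\end{equation}

In every realization, each corridor edge is skipped by mass at least
\[
\frac{1-\theta}{2n}+\frac{\theta\eta N}{n}=\frac{1+\theta}{2n}\ge\frac{\ln p}p .
\]
Its latency is therefore at most $1/p$, and the whole corridor costs at most $n/p=o(1)$.

\subsection{Conditional Costs}

Suppose that mediator $k$ recommends $r$ with positive probability, and let $e$ be a block edge. If $k$ participates in the block of $e$, let $L_e$ be the value of $f_r^{(k)}/\E[f_r^{(k)}]$ in the state that targets $e$. Otherwise let $L_e=1$.

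\begin{lemma}\label{lem:tilt}
We have $\E[c_e(F_e)\mid\operatorname{rec}_k=r]=\eta L_e+o(1)$.
\end{lemma}

\begin{proof}
If $k$ does not participate, $F_e$ is independent of its draw. Otherwise let $\mathcal T$ be the event that $k$ targets $e$. Fix the other draws, and change the draw of $k$ from the targeting state to any other state. By \eqref{eq:weight} and \eqref{eq:xi}, this lowers $\xi_e$ by at least $\eta^2/(2\sqrt{jp})$ from a value of at most $2$. Since $\E[c_e(F_e)\mid\mathcal T]\le\eta/\eta^3$, independence gives
\[
\E[c_e(F_e)\mathbf 1_{\mathcal T^c}]\le\Bigl(1-\frac{\eta^2}{4\sqrt{jp}}\Bigr)^p\eta^{-2}=o(1).
\]
Consequently $\E[c_e(F_e)\mathbf 1_{\mathcal T}]=\eta-o(1)$. The ratio $f_r^{(k)}/\E[f_r^{(k)}]$ equals $L_e$ on $\mathcal T$ and never exceeds $\eta^{-3}$. The claim follows from \eqref{eq:posterior}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
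We apply Lemma~\ref{lem:tilt} to the four kinds of recommendations.

\textit{Large mediator, outer route.} The mean fraction of the population on outer routes is at most $\eta+\eta^2$. The mediator participates in every block, so every block edge has
\[
L_e\ge\frac{1-\eta-2\eta^2}{\eta+\eta^2}=N-2 .
\]

\textit{Large mediator, column route.} The block edges of the recommended route have
\[
L_e\le\frac{1+2\eta}{(1-\eta^2)(1-\eta)}\le1+4\eta .
\]

\textit{Small mediator, row route.} The edges of the recommended row have $L_e=0$, and all other block edges have $L_e\ge1$. A crossing route contains at most one edge of that row.

\textit{Small mediator, crossing route.} By symmetry, $\E[f_r^{(k)}]=s_k\eta^N/2$. The block edges of $r$ therefore have $L_e=2+4\eta$. The other edges of the same block have $L_e=(1-2\eta-4\eta^2)/(1-\eta)\ge1-2\eta$, and edges of other blocks have $L_e=1$.

Every crossing or row route contains $N$ block edges, and the corridor costs $o(1)$. Up to $o(1)$, the conditional costs are as follows.
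\begin{center}
\begin{tabular}{llll}
\toprule
Mediator & Recommendation & Cost of obeying & Cost of any route\\
\midrule
large & outer & $N-2$ & $\ge N-2$\\
large & column & $\le1+4\eta$ & $\ge0$\\
small & row & $2$ & $\ge1-\eta$\\
small & crossing & $2+4\eta$ & $\ge1-2\eta$\\
\bottomrule
\end{tabular}
\end{center}
Every regret is at most $1+6\eta+o(1)$, so the profile is obedient for large $p$.

A small mediator pays at most $2+4\eta+o(1)$ per unit of population. So does a large mediator, because $(\eta+\eta^2)(N-2)\le1$. Hence $P_\bs\le2+4\eta+o(1)$. Also $P_\bs>0$, since every flow has positive cost. By \eqref{eq:AB}, Lemma~\ref{lem:det} applies for large $p$. Together with \eqref{eq:theta}, it gives
\[
\frac{V_p(\bs)}{p/\ln p}\ge\frac{1-8\eta}{1+2\eta}\cdot\frac{1+\theta_j(\bs)}4-o(1).
\]
Since $N$ can be arbitrarily large, the lower bound follows.
\end{proof}

\section{Proofs for Parallel Links and Pooling}\label{app:parallel}

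\begin{proof}[Proof of Proposition~\ref{prop:parallel}]
Every flow uses a link of cost at least one: either the slow link is used, or some fast link has load at least $1/N$. In a BRUE, all links therefore cost at least $1-\epsilon$.

Put $\eta=1/N$ and $\delta=\ln p/p$, and define $\pi$ by $\pi(1+\eta)^p(1-\eta-\eta^2)=\delta$. For each fast link, with probability $\pi$, send mass $\eta(1+\eta)$ to that link and all remaining mass to the slow link. With the remaining probability $1-N\pi$, send mass $\delta$ to the slow link and spread the rest evenly over the fast links. In this last state, each fast link costs at most $1/p$.

The mean flow on the slow link is at most $\delta+N\pi$. By \eqref{eq:posterior}, its users expect each fast link to cost at least $\delta/(\delta+N\pi)$. Their regret is at most $N\pi/\delta$, which is exponentially small in $p$. A user sent to a fast link expects to pay at most
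\[
\frac1p+\frac{\pi(1+\eta)^{p+1}}{(1-N\pi)(1-\delta)}\le\frac{(1+o(1))\,\delta}{1-2\eta}.
\]
This is less than $\epsilon=2\delta$ for large $p$, because $\eta\le1/5$. The policy is therefore obedient. Its cost is at most $\bigl(1+\frac1{1-2\eta}+o(1)\bigr)\delta$, as claimed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pool}]
We use the variance argument of \citet[Proposition~2]{koessler2023}. Take optimal obedient profiles along a sequence with $\max_ks_k\to0$. Independence gives $\operatorname{Var}(f_r)\le\sum_ks_k^2\to0$. Along any subsequence on which the means converge, $f$ thus converges in probability to a fixed flow $g$. Passing to the limit in \eqref{eq:aggregate} shows that $g$ is a BRUE. Hence $\liminf P_\bs\ge\Pdet$, while $P_\bs\le\Pdet$ always holds.

It follows that $\sup_\bs P_\bs/P=\Pdet/P$ on each instance. Theorem~\ref{thm:main} gives the asymptotic value of the supremum over instances. Proposition~\ref{prop:parallel}, with $N$ arbitrarily large, gives the same value on parallel links.
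\end{proof}

\section{Proofs for Equilibria}\label{app:foe}

\subsection{Existence in the Two Constructions}

The existence theorem of \citet{wang2026} assumes that each mediator's set of obedient policies is lower hemicontinuous in the rival policies, in the weak topology. Under this assumption, they prove that the best-response correspondences are upper hemicontinuous with nonempty compact convex values, and that an FOE exists. We verify the assumption under a condition that both of our instances meet.

\begin{lemma}\label{lem:exist}
Suppose that a flow in $\mathcal F(1)$ is determined by its loads on the edges with $a_e>0$. Then an FOE exists. If the shares are equal, a symmetric FOE exists.
\end{lemma}

\begin{proof}
The hypothesis makes $\Phi(\cdot+v)$ strictly convex on $\mathcal F(s_k)$ for every rival flow $v$. Let a sequence of rival profiles converge weakly. Write $v_n$ for their random aggregate flows and $v$ for that of the limit. Let $g$ be an independent draw from a policy that is obedient against the limit, and let $m=\E[g]$. For row-stochastic matrices $\Pi$ indexed by routes, define
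\[
\Psi_n(\Pi)=\E[\Phi(\Pi^\top g+v_n)]+\epsilon\sum_rm_r(1-\Pi_{rr}),
\]
and define $\Psi$ in the same way from $v$. These functions are convex. A matrix minimizes $\Psi_n$ exactly when $\Pi_{rq}>0$ implies that $q$ minimizes
\begin{equation}\label{eq:foc}
q'\longmapsto\E[g_rC_{q'}(\Pi^\top g+v_n)]-\epsilon m_r\mathbf 1\{q'=r\}.
\end{equation}

Let $\Pi^n$ be a minimizer. If $\Pi^n_{rq}>0$, then $\E[g_r(C_q-C_{q'}-\epsilon)]\le0$ for all $q'$, with costs evaluated at $(\Pi^n)^\top g+v_n$. Multiplying by $\Pi^n_{rq}$ and summing over $r$ shows that the law of $(\Pi^n)^\top g$ is obedient against the $n$th rival profile.

Obedience of $g$ says that the identity matrix satisfies the condition \eqref{eq:foc} for $\Psi$. By strict convexity, every minimizer of $\Psi$ then satisfies $\Pi^\top g=g$ almost surely. The functions $\Psi_n$ have a common Lipschitz constant and converge pointwise to $\Psi$, so they converge uniformly. All limit points of $\Pi^n$ therefore minimize $\Psi$, and $(\Pi^n)^\top g\to g$ in mean. This proves lower hemicontinuity, so an FOE exists.

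For equal shares, apply the Kakutani--Fan--Glicksberg theorem to the correspondence that sends $\tau$ to the best responses against $(\tau,\dots,\tau)$.
\end{proof}

\subsection{Steep Latencies}

\begin{proof}[Proof of Theorem~\ref{thm:foe}]
Assume that $s_1=\sigma$, and set
\[
N=\lceil4/\sigma\rceil,\qquad \Delta=\frac1{6N},\qquad n=\left\lfloor\frac{\sigma p}{2\ln p}\right\rfloor,\qquad\epsilon=1+\Delta .
\]
There are $N$ \emph{gates} with latency $(2w/\sigma)^p$, a \emph{bypass} with latency $1+3\Delta$, and a corridor of $n$ edges with latency $\Delta w^p$. A route uses either one gate and the whole corridor, or the bypass and all corridor edges except one. We realize these routes as paths as in Appendix~\ref{app:lower}. The gate loads determine the flows on gate routes, and the corridor loads determine those on bypass routes. By Lemma~\ref{lem:exist}, an FOE exists.

\textit{Deterministic flows.} Some gate has load at most $\sigma/4$, and thus latency at most $2^{-p}$, which is less than $\Delta$ for large $p$. Every bypass route costs at least $1+2\Delta-2^{-p}>\epsilon$ more than the route through this gate. A BRUE therefore uses no bypass route, and $\Pdet\ge n\Delta$.

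\textit{A guarantee for mediator 1.} Fix any rival policies. Let $\varphi_i(x)$ be the expected latency of gate $i$ when mediator 1 puts mass $x$ on it. Let $x_i$ be the least $x\ge0$ with $\varphi_i(x)\ge1$. Then $x_i\le\sigma/2$, and $\varphi_i(x_i)=1$ whenever $x_i>0$.

Let mediator 1 choose $i$ uniformly, send $x_i$ through gate $i$, and spread its remaining mass evenly over the bypass routes. Each corridor edge then has load at most $1-\sigma/(2n)$. The corridor costs at most $n\Delta/p\le\Delta$.

A user sent through a gate expects to pay at most $1+\Delta=\epsilon$, so she obeys. A user sent along the bypass pays at most $1+4\Delta$. She assigns probability at least $(\sigma/2)/(N\sigma)=3\Delta$ to each choice of $i$. She thus expects every gate, and hence every route, to cost at least $3\Delta$. Her regret is at most $\epsilon$. The policy is obedient, so every FOE has $J_1\le\sigma(1+4\Delta)$.

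\textit{Social cost at equilibrium.} Let $F_e^{(1)}$ be the load of mediator 1 on $e$. By independence, the conditional expectation of $c_e(F_e)$ given $F_e^{(1)}$ is nondecreasing in $F_e^{(1)}$. Chebyshev's association inequality gives
\[
J_1\ge\sum_e\E[F_e^{(1)}]\,\E[c_e(F_e)]\ge\sigma\min_q\E[C_q(f)].
\]
By \eqref{eq:average}, every FOE therefore costs at most $2+5\Delta\le3$. Since $\Delta\ge\sigma/30$, we have $\Pdet/3\ge n\Delta/3\ge\sigma^2p/(200\ln p)$ for large $p$.
\end{proof}

\subsection{Affine Latencies}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Put $\gamma=(\sqrt7-2)/3$, so that $3\gamma^2+4\gamma=1$. Use the coordinates
\[
Y=f_X,\qquad Z_1=f_T+f_M-\tfrac34,\qquad Z_2=f_B+f_M-\tfrac34,
\]
and write $Z=(Z_1+Z_2)/2$. The flows and costs are
\[
\begin{array}{c|cccc}
r&T&M&B&X\\\hline
f_r&\frac14-Y-Z_2&\frac12+Y+2Z&\frac14-Y-Z_1&Y\\[2pt]
C_r-\frac52&Z_1-Y&2Z-Y&Z_2-Y&0
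\end{array}
\]
and therefore
\begin{equation}\label{eq:SCaff}
SC(f)=\tfrac52-Y+\tfrac32Z+Y^2+Z_1^2+Z_2^2 .
\end{equation}
The loads of the three congestible edges determine the flow, so Lemma~\ref{lem:exist} gives a symmetric FOE. Below, $(r,q)$ denotes the obedience inequality for a deviation from $r$ to $q$.

\textit{Estimates for obedient profiles.} Sum \eqref{eq:aggregate} over $r$, and average over $q$ with the Wardrop weights. This gives
\begin{equation}\label{eq:var}
\E[Y^2+Z_1^2+Z_2^2]\le\epsilon .
\end{equation}
The inequalities $(T,M)$ and $(M,T)$ give $-\E[f_TZ_2]\le\epsilon$ and $\E[f_MZ_2]\le\epsilon$. Their quadratic terms are $O(\epsilon)$ by \eqref{eq:var}, so $\E[Z_2]=O(\epsilon)$. In the same way, $\E[Z_1]=O(\epsilon)$. With $\mu=\E[Y]\le\sqrt\epsilon$, equation \eqref{eq:SCaff} becomes
\begin{equation}\label{eq:mu}
\E[SC(f)]=\tfrac52-\mu+O(\epsilon).
\end{equation}

\textit{Deterministic flows.} For small $\epsilon$, \eqref{eq:var} shows that a BRUE uses $T$, $M$, and $B$. Hence $|Z_1|,|Z_2|\le\epsilon$. If $Y>0$, comparing $X$ with $T$ gives $Y\le Z_1+\epsilon\le2\epsilon$. The Wardrop flow is a BRUE, so $\Pdet=5/2-O(\epsilon)$.

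\textit{Upper bound on $\mu$.} Add $(T,M)$, $(B,M)$, and half of each of $(M,T)$ and $(M,B)$. The linear terms cancel. Since $Z_1^2+Z_2^2\ge2Z^2$, we obtain
\[
\E[3YZ+4Z^2]\le\epsilon .
\]
Averaging $(X,T)$ and $(X,B)$ gives $\mu^2+\operatorname{Var}(Y)\le\E[YZ]+\epsilon\mu$. Moreover, $\mu\E[Z]=O(\epsilon^{3/2})$, so expanding $\E[(Y-\mu-2\gamma Z)^2]\ge0$ gives
\[
4\gamma\,\E[YZ]\le\operatorname{Var}(Y)+4\gamma^2\E[Z^2]+O(\epsilon^{3/2}).
\]
Using $1=3\gamma^2+4\gamma$, we conclude that every obedient profile satisfies
\begin{equation}\label{eq:muupper}
\mu^2\le\gamma^2\,\E[3YZ+4Z^2]+O(\epsilon^{3/2})\le\gamma^2\epsilon+O(\epsilon^{3/2}).
\end{equation}

\textit{A deviation from a symmetric FOE.} Take a symmetric FOE, put $s=1/K$, and fix $\rho\in(0,1)$. Constants may now depend on $K$ and $\rho$. The rivals of a mediator have mean flow $(1-s)\E[f]$. Write $\bar y=(1-s)\mu$ and $\beta_i=(1-s)\E[Z_i]=O(\epsilon)$. Define positive numbers $\zeta,a,\nu$ by
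\[
(6\gamma+4)\zeta^2=\rho s\epsilon,\qquad a=2\gamma\zeta,\qquad \nu(\nu+\bar y)=\gamma^2\rho s\epsilon .
\]
All three are of order $\sqrt\epsilon$, because $0\le\bar y\le\sqrt\epsilon$. The equation for $\gamma$ gives
\begin{equation}\label{eq:params}
3a\zeta+4\zeta^2=\rho s\epsilon,\qquad a\zeta-a^2=\nu(\nu+\bar y).
\end{equation}
Let $\chi$ have mean zero and take the two values $-\nu/a$ and $a/\nu$. It has variance one and is uniformly bounded. Set
\[
y=\nu+a\chi\ge0,\qquad z=a\zeta/s+\zeta\chi,
\]
and let the mediator play
\begin{align*}
g_X&=y,&g_M&=s/2+y+2z-\beta_1-\beta_2,\\
g_T&=s/4-y-z+\beta_2,&g_B&=s/4-y-z+\beta_1 .
\end{align*}
This flow belongs to $\mathcal F(s)$ for small $\epsilon$. Given $\chi$, the expected route costs minus $5/2$ are $z-y-\bar y$ on $T$ and $B$, $2z-y-\bar y$ on $M$, and $0$ on $X$.

\textit{Obedience of the deviation.} Routes $T$ and $B$ have equal conditional costs. By \eqref{eq:params}, for $r\in\{T,B\}$,
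\begin{align*}
\E[g_r(C_r-C_M)]&=-\E[g_rz]=\rho s\epsilon/4+O(\epsilon^{3/2}),\\
\E[g_M(C_M-C_r)]&=\E[g_Mz]=\rho s\epsilon/2+O(\epsilon^{3/2}).
\end{align*}
The permitted amounts are $s\epsilon/4+O(\epsilon^{3/2})$ and $s\epsilon/2+O(\epsilon^{3/2})$. Since $\rho<1$, these constraints hold for small $\epsilon$.

For $r\in\{T,M,B\}$, we have $\E[g_r(C_r-C_X)]=-(\nu+\bar y)\E[g_r]+O(\epsilon)$, which is negative for small $\epsilon$. Finally, \eqref{eq:params} gives
\[
\E[g_X(C_X-C_T)]=\E[y(y+\bar y-z)]=-\nu a\zeta/s<0 .
\]
The value for $(X,B)$ is the same, and the value for $(X,M)$ is smaller by $\E[yz]>0$. The deviation is therefore obedient.

\textit{Lower bound on $\mu$.} The deviation costs $s(5/2-\nu-\bar y)+O(\epsilon)$. By symmetry and \eqref{eq:mu}, the equilibrium policy costs $s(5/2-\mu)+O(\epsilon)$. Optimality gives $\nu+\bar y\le\mu+O(\epsilon)$, and hence $\nu\le s\mu+O(\epsilon)$. Thus
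\[
\gamma^2\rho s\epsilon=\nu(\nu+\bar y)\le s\mu^2+O(\epsilon^{3/2}).
\]
Since $\rho<1$ was arbitrary, this and \eqref{eq:muupper} give $\mu=(\gamma+o(1))\sqrt\epsilon$. Substituting into \eqref{eq:mu} completes the proof.
\end{proof}

\end{document}
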